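# The Bayes Risk of Self-Similar α-Stable Processes in White Noise and the Price of Wavelet Shrinkage

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the smallest mean-square error with which a self-similar symmetric-α-stable (SαS) process on $\mathbb R^d$, of index $0<\alpha<2$ and order $\gamma>d/2$, can be recovered from additive white Gaussian noise. The denoiser is arbitrary, except that it may not use the boundary conditions that fix the integration constants of the process. We give a closed formula that matches this Bayes risk within a factor that depends only on $d$. We prove that the formula is asymptotically exact, uniformly in the other parameters, as $\alpha\to0$, as $\gamma\to d/2$ (the $1/f$ limit), and as $\gamma\to\infty$. For $d=1$, we deduce that coefficient-wise denoising in any orthonormal dyadic wavelet basis loses at least a constant times an explicit factor $P(\alpha,\gamma)$, while one fixed Meyer wavelet loses at most a constant times $P^4$. The loss diverges as $\alpha\to0$ for fixed $\gamma$, and as $\gamma\to1/2$ for fixed $\alpha<2$.**

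***Index Terms*— Sparse stochastic processes, self-similarity, Bayes risk, mutual information, rate of innovation, wavelet denoising.**

## I. Introduction

Integrating an SαS white noise to a fractional order $\gamma$ produces a self-similar process [2], [3]. For $\alpha=2$, one obtains fractional Brownian motion, whose best denoiser is the Wiener filter and whose error is known in closed form. For $\alpha<2$, the driving noise is a cloud of Dirac impulses with heavy-tailed amplitudes. The process is then sparse and its best denoiser is nonlinear.

Wavelets are the usual tool in the sparse case. They compress such processes well [6], and they outperform sinusoidal transforms for first-order models [4]. Pad, Alishahi, and Unser [1] computed the error of the best coefficient-wise denoiser in an orthonormal wavelet basis and optimized the wavelet. They set aside the dependencies between coefficients as intractable. Their criterion therefore ranks wavelets against one another, but does not say how far any of them is from the optimum.

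Less is known about the optimum. Message passing computes it numerically for sampled Lévy processes [5]. Its low-noise behavior for a scalar variable is described by the MMSE dimension [8]. Closest to our analysis, Aurzada and Dereich [7] determined the coding complexity of Lévy processes ($d=\gamma=1$) up to constant factors. For a self-similar process, however, scaling already gives the dependence of the risk on the noise level. The whole problem lies in the constant, as a function of $\alpha$ and $\gamma$.

Our goal is to find this function. For $0<\alpha<2$ and $\gamma>d/2$, Theorem 1 determines it within a factor that depends only on the dimension. It also gives its exact asymptotics along three sides of the parameter domain, corners included. The fourth side, $\alpha=2$, is Wiener's case. For $d=1$, Theorem 2 then characterizes the sets of parameters on which wavelet shrinkage stays within a bounded factor of the optimum. Throughout, the integration constants of the process are treated as unknown.

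We use the I-MMSE identity [9] to turn the risk into an information rate. The upper bound comes from coding the large impulses, as in [7], with precisions chosen to lose nothing at first order. The matching lower bound has three sources:

- Near $\gamma=d/2$, we use a free-energy estimate of the kind known for random energy models [12] and for detection on trees [13].
- For small $\alpha$, we use the accuracy with which a singularity can be located [11].
- For smoother processes, we need the generic identifiability of impulses from low frequencies. This is familiar from finite-rate-of-innovation sampling [10], and we obtain it in all dimensions by an argument on secant varieties [15].

Sections II and III give the model and the problem. Section IV relates the risk to information, and Section V treats scalar denoising. The main result is in Section VI, and the comparison with wavelets is in Section VII. Technical proofs are in the appendices.

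## II. Notations and Preliminaries

### A. Notations

The positive constants $c,C$ depend only on $d$, and $f\asymp g$ means $cg\le f\le Cg$. The constant $C'$ may also depend on quantities that are held fixed. Mutual information $I$ and differential entropy $h$ are in nats. We always assume $0<\alpha<2$ and $\gamma>d/2$, and set

$$\beta=\gamma-\frac d2,\qquad \beta_1=\min(\beta,1),\qquad D=1+\frac d{\beta_1},\qquad \Lambda=\frac1\alpha+\frac\beta d .$$

We write $v$ for the volume of the unit ball divided by $(2\pi)^d$. Thus $v\Omega^d$ is the Nyquist density of the band $|\omega|\le\Omega$.

### B. Self-Similar SαS Processes

Let $w$ be the white noise with $\mathbb E\,\mathrm e^{\mathrm j\langle w,\phi\rangle}=\exp(-a^\alpha\|\phi\|_\alpha^\alpha)$. It is a sum $\sum u_n\delta_{x_n}$ over a Poisson process of intensity $\mathrm dx\,\nu(\mathrm du)$ [3]. The measure $\nu$ is symmetric, and

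$$\nu(|u|>r)=\Big(1-\frac\alpha2\Big)A_\alpha\Big(\frac ar\Big)^\alpha,\qquad \int\min\Big(1,\frac{u^2}{r^2}\Big)\nu(\mathrm du)=A_\alpha\Big(\frac ar\Big)^\alpha, \tag{1}$$

where

$$A_\alpha=\frac{4\Gamma(\alpha)\sin(\pi\alpha/2)}{\pi(2-\alpha)}\asymp1 .$$

The restriction of $w$ to a cube $Q$ is $w_Q$.

The signal solves $\mathrm Ls=w$. Here $\mathrm L$ is a real convolution operator whose frequency response is homogeneous, smooth away from the origin, and of modulus $|\omega|^\gamma$. Examples are the derivative $\mathrm D^\gamma$ of [1] and $(-\Delta)^{\gamma/2}$. Our test functions belong to $\mathcal D=L_\alpha\cap H^\gamma$, where $H^\gamma$ is the Sobolev space. The space $C_c^\infty$ is dense in $\mathcal D$.

### C. Information Inequalities

If $U\to X\to Y$ is a Markov chain, then $I(X;Y)\ge I(X;Y|U)$. We refer to this step as *revealing* $U$. If the $X_k$ are independent, then $I((X_k)_k;Y)\ge\sum_kI(X_k;Y)$.

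Let $V$ be a random vector in a Hilbert space, $V'$ an independent copy, and $W$ an independent standard white noise. The cutoff-rate bound [16] states that

$$I(V;V+W)\ge-\log\mathbb E\exp\big(-\|V-V'\|^2/8\big). \tag{2}$$

In finite dimension, the I-MMSE identity [9] states that

$$I(V;V+W)=\frac12\int_0^1\mathbb E\big\|V-\mathbb E[V\,|\,V+W/\sqrt t\,]\big\|^2\mathrm dt . \tag{3}$$

It extends from finite variance to $\mathbb E\log(1+\|V\|)<\infty$. To see this, condition on $\lfloor V\rfloor\mathbf 1_{\|V\|>K}$ and let $K\to\infty$. The entropy of this variable and its probability of being nonzero both tend to zero.

## III. Problem Formulation

Let $\tilde s=s+z$, where $z$ is an independent white Gaussian noise of variance $\sigma^2$. The equation $\mathrm Ls=w$ leaves the null-space component of $s$ free. We regard this component as unknown, so that the informative data are

$$Y(\phi)=\langle\tilde s,\mathrm L^*\phi\rangle=\langle w,\phi\rangle+\langle z,\mathrm L^*\phi\rangle,\qquad\phi\in\mathcal D .$$

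A *denoiser* is $\hat s=\tilde s-\hat z$, where $\hat z$ is any measurable function of $Y$. For a Lévy process, this only forbids the use of the convention $s(0)=0$.

The error is $\hat s-s=z-\hat z$, so the conditional mean of $z$ is optimal. By stationarity, there is an error spectrum $0\le S_e\le\sigma^2$ with

$$\mathbb E\,\mathrm{Var}\big(\langle z,\theta\rangle\,|\,Y\big)=(2\pi)^{-d}\int S_e|\hat\theta|^2,\qquad\theta\in L_2 .$$

Summing over an orthonormal basis of $L_2(Q)$ shows that, for every cube $Q$,

$$\min_{\hat s}\frac1{|Q|}\mathbb E\int_Q(s-\hat s)^2=(2\pi)^{-d}\int S_e=:\mathcal R .$$

The Bayes risk $\mathcal R$ is thus the least mean of the averaged estimation error (MAEE) that a denoiser can achieve.

Dilating space by $r$ gives $\mathcal R(ar^{d\Lambda},\sigma)=r^d\mathcal R(a,\sigma)$. Rescaling amplitudes then gives

$$\mathcal R(a,\sigma)=\sigma^2(a/\sigma)^{1/\Lambda}\,\mathcal R(1,1). \tag{4}$$

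We want to determine $\mathcal R(1,1)$.

## IV. Calculating the Bayes Risk From an Information Rate

Let $(\psi_\lambda)$ be a smooth tensor-product Meyer basis [18]. The index $\lambda$ consists of a scale $i\in\mathbb Z$, a position $x_\lambda\in2^{-i}\mathbb Z^d$, and a type. The functions $\Psi_\lambda=(\mathrm L^*)^{-1}\psi_\lambda$ are Schwartz functions. Let $Y_J$ be the vector of the noisy coefficients $Y(\Psi_\lambda)$ with $|i|\le J$ and $x_\lambda\in[0,2^J)^d$.

*Proposition 1: The risk $\mathcal R$ is finite, and*

$$\mathcal I:=\lim_{J\to\infty}2^{-Jd}I(w;Y_J)=\Lambda\mathcal R/\sigma^2. \tag{5}$$

*Moreover, let $Q\subset Q^+$ be cubes. Let $Y^Q$ be the family $\langle w_Q,\phi\rangle+\langle z,\mathrm L^*\phi\rangle$, indexed by the $\phi\in\mathcal D$ that are supported in $Q^+$. Then*

$$\mathcal I\ge I(w_Q;Y^Q)/|Q^+|. \tag{6}$$

The proof is given in Appendix A. Inequality (6) lets us work in a single cell, even when $\mathrm L$ is nonlocal.

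## V. MMSE Denoising of Weak SαS Random Variables

Let $m(p)$ be the minimum mean-square error (MMSE) for a variable with characteristic function $\exp(-p|\omega|^\alpha)$ observed in standard Gaussian noise. Clearly, $m(p)\le1$.

*Proposition 2: With $\ell=\log(1/p)$ and absolute constants,*

$$m(p)\ge(1-\mathrm e^{-p})/2\qquad\text{for all }p>0, \tag{7}$$

$$m(p)\le Cp\,\ell^{1-\alpha/2}\qquad\text{for }\ell\ge1, \tag{8}$$

$$m(p)\ge c\,\alpha p\,\big((\ell/4)^{1-\alpha/2}-1\big)\qquad\text{for }\ell\ge C. \tag{9}$$

The proof is given in Appendix B. Conjecture 1 of [1] follows from (7).

## VI. The Bayes Risk

Let $\Omega$ be the unique positive solution of

$$v\Omega^d=D\int\min\Big(1,\frac{v\,\Omega^{-2\beta}u^2}{2\sigma^2}\Big)\nu(\mathrm du). \tag{10}$$

The left-hand side is a Nyquist density. The right-hand side is a rate of innovation: it assigns $D$ degrees of freedom to each impulse that is visible at the frequency $\Omega$, and counts weaker impulses in proportion to their energy. Charging $\sigma^2$ for each degree of freedom gives, by (1),

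$$\mathcal R^*=\sigma^2v\,\Omega^d=\sigma^2v\left[\frac{DA_\alpha}{v}\Big(\frac a\sigma\sqrt{\frac v2}\Big)^{\alpha}\right]^{\frac d{d+\alpha\beta}}. \tag{11}$$

*Theorem 1: Fix $d\ge1$. There is a constant $C$, depending only on $d$, such that*

$$C^{-1}\mathcal R^*\le\mathcal R\le C\,\mathcal R^*$$

*for all $0<\alpha<2$, $\gamma>d/2$, and $a,\sigma>0$. Moreover, uniformly in all parameters other than $d$,*

$$\mathcal R/\mathcal R^*\to1\qquad\text{as }\min(\alpha,\beta,1/\beta)\to0 .$$

In particular, the constant in (4) has the following asymptotics.

| Limit | $\mathcal R(1,1)$ is equivalent to |
|---|---|
| $\alpha\to0$, $\gamma$ bounded | $1+d/\min(\beta,1)$ |
| $\gamma\to d/2$ | $dA_\alpha(v/2)^{\alpha/2}/\beta$ |
| $\gamma\to\infty$, $\alpha\gamma\to\kappa\in[0,\infty)$ | $(d+1)^{d/(d+\kappa)}\,v^{\kappa/(d+\kappa)}$ |
| $\alpha\gamma\to\infty$ | $v$ |

Both $\mathcal R$ and $\mathcal R^*$ obey (4). For the proof, we may therefore take $\sigma^2=v/2$ and choose $a$ so that $\Omega=1$. Then

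$$\rho:=\int\min(1,u^2)\,\nu(\mathrm du)=\frac vD\asymp\beta_1,\qquad\mu:=\nu(|u|>1)=\Big(1-\frac\alpha2\Big)\rho, \tag{12}$$

and $\mathcal R/\mathcal R^*=\mathcal I/(v\Lambda)$ by (5). This normalization is in force in the next two lemmas.

*Lemma 1: We have $\mathcal I\le v\Lambda+C\mathcal E$, where $\mathcal E=\beta_1\log\frac4{\alpha\beta_1}$.*

*Lemma 2: We have $\liminf\mathcal I/(v\Lambda)\ge1$ along every sequence of parameters of one of the following kinds:*

1) *$\beta\to0$;*
2) *$\alpha\to0$ and $\beta_0\le\beta\le1$, with $\beta_0>0$ fixed;*
3) *$\beta\ge1$ and $\Lambda\to\infty$.*

Lemma 1 is proved in Appendix C, and Lemma 2 in Appendices D and E.

*Proof of Theorem 1:* The ratio $\mathcal E/\Lambda$ is at most $\alpha\beta_1\log(4/(\alpha\beta_1))$. For $\beta\ge1$, it is also at most $\log(4\Lambda)/\Lambda$. Lemma 1 thus gives the upper bound in both assertions. Every sequence with $\min(\alpha,\beta,1/\beta)\to0$ has a subsequence covered by Lemma 2, which proves the limit.

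It remains to bound $\mathcal I$ from below when $\min(\alpha,\beta,1/\beta)\ge c$. In this range, $\Lambda\le C$. Apply (6) with one fixed nonzero $\phi\in C_c^\infty$ supported in the unit cube. The signal $\langle w,\phi\rangle$ has dispersion $p\ge c$, and its noise has standard deviation $\varsigma\le C$. With $Z$ standard Gaussian, (2) gives

$$\mathcal I\ge-\log\mathbb E\exp\big(-2p\,|Z/(2\varsigma)|^\alpha\big)\ge c. \qquad\blacksquare$$

*Remark 1:* Near the frequency $\Omega$, an impulse of amplitude $u$ carries the energy $v\Omega^{-2\beta}u^2$ per unit of $\log\Omega^d$, that is, per nat of resolution in its position. The threshold in (10) is therefore Shannon's minimum energy of $2\sigma^2$ per nat.

## VII. Comparison With the Best Wavelet Denoiser

Let $d=1$. We call a real orthonormal dyadic wavelet *admissible* if $\psi=\mathrm L^*\Psi$ for some $\Psi\in\mathcal D$. Its best coefficient-wise denoiser has the error

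$$\mathrm{MAEE}(\psi)=\sigma^2\sum_{i\in\mathbb Z}2^i\,m\Big(2^{-i(1+\alpha\beta)}\big(a\|\Psi\|_\alpha/\sigma\big)^\alpha\Big). \tag{13}$$

This is [1, (56)], which is derived there for $\gamma\ge1$ and sufficiently decaying wavelets. In the other cases, we take this wavelet-domain expression as the definition, as in [1, Remark 2]. Set

$$P=\Big(\frac{1}{\alpha\,\beta_1^{\,1-\alpha/2}}\Big)^{\frac1{1+\alpha\beta}}.$$

*Theorem 2: Let $d=1$, $0<\alpha<2$, and $\gamma>1/2$. With absolute constants, every admissible wavelet satisfies*

$$\mathrm{MAEE}(\psi)\ge cP\,\mathcal R .$$

*There is a Meyer wavelet $\psi_{\mathrm M}$, independent of all the parameters, such that*

$$\mathrm{MAEE}(\psi_{\mathrm M})\le C\alpha^{-3/(1+\alpha\beta)}P\,\mathcal R\le CP^4\,\mathcal R .$$

The proof is given in Appendix F.

Hence, optimized wavelet shrinkage is within a bounded factor of the Bayes risk on a set of parameters if and only if $P$ is bounded on that set. For Lévy processes, it loses at least $c/\alpha$. For fixed $\alpha<2$, its loss has the exact order $(\gamma-1/2)^{\alpha/2-1}$ as $\gamma\to1/2$.

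## VIII. Summary and Conclusion

For $0<\alpha<2$ and $\gamma>d/2$, the Bayes risk of a self-similar SαS process is governed by the balance (10) between a Nyquist density and a rate of innovation. The resulting formula is accurate within a dimensional constant everywhere. It is asymptotically exact for very sparse, nearly $1/f$, and very smooth processes.

In one dimension, the dependencies between wavelet coefficients can be worth an unbounded factor that no choice of wavelet recovers. We have not obtained the exact risk at interior values of the parameters, nor a fast algorithm that attains it.

## Appendix A: Proof of Proposition 1

All parameters are fixed, and we may assume $\sigma=1$.

*Locality.* Call a function $F$ of $Y$ *local* if, for every $\epsilon>0$, there is an $R$ with the following property. For every $x\in\mathbb R^d$, the translate of $F$ by $x$ is within $\epsilon$, with probability at least $1-\epsilon$, of a function of the coefficients with $|i|\le R$ and $|x_\lambda-x|\le R$. Locality is preserved by translations, by continuous functions of finitely many variables, and by limits in probability.

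We claim that, at any noise level, every $F$ is local. It suffices to treat $Y(\phi)$ for $\phi\in C_c^\infty$.

Given $K$, suppose first that $\phi$ has sufficiently many vanishing moments. All moments of $\mathrm L\psi_\lambda$ vanish, so Taylor's formula gives

$$|\langle\phi(\cdot-x),\mathrm L\psi_\lambda\rangle|\le C'2^{-K|i|}\big(1+\min(1,2^i)|x_\lambda-x|\big)^{-K}.$$

For large $K$, the expansion of $\phi(\cdot-x)$ in the $\Psi_\lambda$ thus converges in $\mathcal D$, uniformly in $x$. Hence, $Y(\phi)$ is local.

For any $\phi\ne0$, the sequence $Y(\phi(\cdot-ne_1))$ is stationary and ergodic, with a symmetric and positive marginal density. Therefore, $Y(\phi)$ is the almost-sure limit of the empirical medians of $Y(\phi)-Y(\phi(\cdot-ne_1))$. It is thus local as soon as $Y(\phi-\phi(\cdot-e_1))$ is. Each such difference adds a vanishing moment, and the claim follows by induction.

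*The limit.* Let the noise variance be $1/t$, with $0<t\le1$. Let $r_J(t)$ be $2^{-Jd}$ times the MMSE of the vector of clean coefficients given $Y_J$.

For a fixed scale and type, the variables $\mathbb E[\langle z,\psi_\lambda\rangle|Y]$ are translates of one square-integrable variable. By locality and truncation, the contribution of this scale and type to $r_J(t)$ tends to

$$2^{id}(2\pi)^{-d}\int S_e|\hat\psi_\lambda|^2 .$$

These limits add up to $\mathcal R(a,t^{-1/2})$, because the functions $2^{id}|\hat\psi_\lambda|^2$ add up to one over scales and types (Calderón's identity).

Choose $\theta<1$ with $\theta(d+\alpha\beta)>d$. By (8), coefficient-wise estimation bounds the contribution of scale $i$ by

$$C't^{-1}2^{id}\min\big(1,\,t^{\alpha/2}2^{-i(d+\alpha\beta)}\big)^\theta . \tag{14}$$

The sum over $i$ is at most $C't^{-1+1/(2\Lambda)}$, which is integrable. Thus $\mathcal R$ is finite. By (3), (4), and dominated convergence,

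$$2^{-Jd}I(w;Y_J)=\frac12\int_0^1r_J(t)\,\mathrm dt\to\frac{\mathcal R}2\int_0^1t^{-1+1/(2\Lambda)}\mathrm dt=\Lambda\mathcal R .$$

*The lower bound.* Tile space by translates $Q'$ of $Q^+$. Independence gives $I(w;Y_J)\ge\sum_{Q'}I(w_{Q'};Y_J)$. Mutual information is a supremum over finite partitions, and indicators of events determined by $Y$ are local. Any number below $I(w_{Q^+};Y)$ is therefore a lower bound for all the terms whose cube is far enough inside $[0,2^J)^d$. Hence, $|Q^+|\,\mathcal I\ge I(w_{Q^+};Y)$. Revealing $w$ on $Q^+\setminus Q$ gives (6). ∎

## Appendix B: Proof of Proposition 2

An SαS variable $X$ is conditionally Gaussian, with a random variance $M$ such that $\mathbb E\,\mathrm e^{-M/2}=\mathrm e^{-p}$ [3]. Giving $M$ to the estimator yields

$$m(p)\ge\mathbb E\frac M{1+M}\ge\tfrac12\mathbb E\big(1-\mathrm e^{-M/2}\big),$$

which is (7).

Soft thresholding at level $T$ has conditional risk at most $\mathrm e^{-T^2/2}+\min(X^2,1+T^2)$ [17]. Let $\nu$ be the Lévy measure of $X$, given by (1) with $a^\alpha=p$. Separating the impulses larger than $r$ gives

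$$\mathbb E\min(X^2,r^2)\le\int\min(u^2,r^2)\,\nu(\mathrm du)=A_\alpha p\,r^{2-\alpha}.$$

The choice $T^2=2\ell$ proves (8).

For (9), give the estimator the sum of the impulses with $|u|\le1$. What remains is compound Poisson, with rate at most $1/2$. Let $f$ be its optimal estimator and $m'\le m(p)$ its error. We may assume $m'\le\sqrt p$, since otherwise (9) is immediate.

The event that there is no impulse shows that $\mathbb Ef(Z)^2\le2\sqrt p$. For $u^2\le\ell/4$, the Cauchy–Schwarz inequality then gives

$$\mathbb E|f(u+Z)|\le\mathrm e^{u^2/2}\sqrt2\,p^{1/4}\le\sqrt2\,p^{1/8}\le1/2 .$$

The event that there is exactly one impulse now yields

$$m'\ge\frac18\int_{1<|u|\le\sqrt\ell/2}u^2\,\nu(\mathrm du)=\frac{\alpha A_\alpha p}{16}\big((\ell/4)^{1-\alpha/2}-1\big). \qquad\blacksquare$$

## Appendix C: Proof of Lemma 1

*The code.* Partition space into unit cells, with an independent uniform offset $\xi$. For an impulse with $|u|>1$, let

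$$n=\lceil|u|/\beta_1\rceil,\qquad\bar u=\mathrm{sgn}(u)\,n\beta_1,\qquad 1/r=\big\lceil|\bar u|^{1/\beta_1}\log(\mathrm e|\bar u|)\big\rceil .$$

Split its cell into cubes of side $r$, and replace the impulse by the mass $\bar u$ spread uniformly over the cube that contains it. Discard the impulses with $|u|\le1$, and call the result $\bar w$.

Encode $n$ with probabilities proportional to $1/(n\log^2(\mathrm en))$. The sign, the integer $n$, and the cube together cost at most

$$D\log|u|+C\log\log(\mathrm e|u|)+C\log(2/\beta_1).$$

Given $|u|>1$, the variable $\log|u|$ is exponential with mean $1/\alpha$. The number of coded impulses in a cell has entropy at most $C\rho\log(1/\rho)$. The entropy per cell is therefore

$$\mathcal H\le D\mu/\alpha+C\mathcal E. \tag{15}$$

*The residual.* Let $\zeta(\omega)$ be the modulus of the characteristic function of the uniform law on a cube of side $r$. By symmetry of $\nu$ and averaging over $\xi$, the impulses of amplitude $u$, with $|u|>1$, contribute $u^2(1-\zeta^2)+(u-\bar u)^2\zeta^2$ to the spectral density of $w-\bar w$. This density is thus at most

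$$S(\omega)=\frac{\alpha\rho}2+\int_{|u|>1}\big[\beta_1^2+u^2\min(1,r^2|\omega|^2)\big]\nu(\mathrm du).$$

Put $K=\sigma^{-2}|\omega|^{-2\gamma}S$. For the high frequencies, we use

$$u^2\int_1^\infty y^{-2\beta_1-1}\min(1,r^2y^2)\,\mathrm dy=\frac{u^2r^{2\beta_1}}{2\beta_1}+u^2r^2\int_1^{1/r}y^{1-2\beta_1}\mathrm dy\le\frac1{2\beta_1}+C .$$

Indeed, $u^2r^{2\beta_1}\le(\log\mathrm e|u|)^{-2\beta_1}$. The second term is at most $u^2r^{2\beta_1}$ if $\beta_1\le1/2$. Otherwise, it is at most $u^2r^{2\beta_1}\log(1/r)$, and $\log(1/r)\le C\log(\mathrm e|u|)$. Since $\sigma^2=v/2$ and $\alpha\rho/2+\mu=\rho$, we obtain

$$\frac1{2(2\pi)^d}\int_{|\omega|>1}K=d\int_1^\infty y^{-2\beta-1}S(y)\,\mathrm dy\le\frac{D\rho}2+C\rho. \tag{16}$$

On the unit ball, $S\le2\rho$. There, $\log(1+K)\le2\beta\log(1/|\omega|)+\log(1+C\rho|\omega|^{-d})$, so that

$$\frac1{2(2\pi)^d}\int_{|\omega|\le1}\log(1+K)\le\frac{v\beta}d+C\mathcal E. \tag{17}$$

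*The information.* Condition on $\xi$. Label a cell "in" if it meets $[0,2^J)^d$ and "out" otherwise. The chain rule and the independence of the cells give

$$I(w;Y_J)\le(2^J+1)^d\mathcal H+I(w_{\rm out};Y_J\,|\,w_{\rm in},\xi)+I(w;Y_J\,|\,\bar w,\xi).$$

The middle term is at most the sum of the informations carried by the individual noisy versions of $\langle w_{\rm out},\Psi_\lambda\rangle$. At a fixed scale, these tend to zero as $x_\lambda$ moves away from the boundary. By the domination (14), the middle term is $o(2^{Jd})$.

Gaussian laws maximize entropy. The last term is therefore at most $\frac12\log\det(\mathrm{Id}+K_J)$, where $K_J$ is the matrix of the multiplier $K$ on the retained wavelets. This is the information for a Gaussian signal with spectrum $K$, to which the limit argument of Appendix A also applies. Locality now follows by approximating the Wiener filter with smooth bandpass filters. For the domination, bound each error by the smaller of $1/t$ and the variance of the coefficient. The limit per unit volume is

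$$\frac1{2(2\pi)^d}\int_0^1\!\!\int\frac K{1+tK}\,\mathrm d\omega\,\mathrm dt=\frac1{2(2\pi)^d}\int\log(1+K).$$

Adding (15)–(17) and using $D\mu/\alpha+D\rho/2=v/\alpha$ proves the lemma. ∎

## Appendix D: Proof of Lemma 2, Parts 1 and 2

### A. An Auxiliary Channel

Assume $\beta\le1$. We use the scale decomposition that is customary for log-correlated fields [14]. Fix a smooth, radial, nonincreasing function $b\ge0$, supported in $|x|\le1/2$, with $\|b\|_2=1$. Then $G_0=b*b$ is radial and nonincreasing, is supported in the unit ball, and satisfies $G_0(0)=1$ and $\hat G_0\ge0$. Let

$$1/c_\beta=(2\pi)^{-d}\int\hat G_0(\omega)|\omega|^{2\beta}\mathrm d\omega .$$

We have $c_\beta\asymp1$, and $c_\beta\to1$ as $\beta\to0$.

Fix $0<\epsilon<1/2$ and a cube $Q$ of side $\delta\le1$, and let $\mathrm e^{-t_0}=\epsilon\delta$. In $L_2(\mathbb R^d\times(t_0,\infty))$, define

$$g_x(y,t)=\sqrt{2dc_\beta}\;\mathrm e^{(d/2-\beta)t}\,b\big(\mathrm e^t(y-x)\big).$$

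Then $\langle g_x,g_y\rangle=G(x-y)$, where

$$G(x)=\int_{t_0}^\infty G_0(\mathrm e^tx)\,|\mathrm d\mathcal V(t)|,\qquad\mathcal V(t)=\frac{dc_\beta}\beta\,\mathrm e^{-2\beta t}.$$

Extending the integral for $\hat G$ to all $t\in\mathbb R$ shows that

$$0\le\hat G\le(2/v)|\omega|^{-2\gamma}=\sigma^{-2}|\omega|^{-2\gamma}.$$

Let $f$ be a finite combination of the $g_x$ with $x\in Q$. The test function $\phi(y)=\langle g_y,f\rangle$ is supported within distance $\epsilon\delta$ of $Q$, and the bound on $\hat G$ gives $\sigma^2\|\mathrm L^*\phi\|_2^2\le\|f\|^2$. By adding independent Gaussian noise to $Y^Q$, we can thus produce the observation of $V=\sum_{x_n\in Q}u_ng_{x_n}$ in standard white noise $W$. By (6),

$$\mathcal I\ge(1+2\epsilon)^{-d}\delta^{-d}\,I(V;V+W). \tag{18}$$

### B. Part 1

Take $\delta=1$, and define

$$\Phi(u)=\min_{y\ge0}\Big(y+\frac{u^2}2\mathrm e^{-2y}\Big)=\begin{cases}u^2/2,&|u|\le1,\\ \frac12+\log|u|,&|u|>1.\end{cases}$$

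By (12), $\int\Phi\,\mathrm d\nu=\rho/\alpha$.

Let $\eta<1$ be a small constant that depends only on $d$. Reveal the number of impulses with $|u|>\eta$, whose mean is at most $\rho/\eta^2\to0$. If this number is one, reveal everything except the position of that impulse. This gives

$$I(V;V+W)\ge\mathrm e^{-\rho/\eta^2}\Big[I_0+\int_{|u|>\eta}I_1(u)\,\nu(\mathrm du)\Big]. \tag{19}$$

Here $I_0$ is the information for the sum $V_0$ of the small impulses. The quantity $I_1(u)$ is the information for $ug_U$, with $U$ uniform on $Q$.

*Small impulses.* Let $\mathbb E'$ average over an independent copy $V_0'$. The likelihood-ratio formula and Jensen's inequality in $W$ give

$$I_0=\tfrac12\mathbb E\|V_0\|^2-\mathbb E\log\mathbb E'\mathrm e^{\langle V_0',V_0+W\rangle-\|V_0'\|^2/2}\ge\tfrac12\mathbb E\|V_0\|^2-\mathbb E\log\mathbb E'\mathrm e^{\langle V_0,V_0'\rangle}.$$

By two applications of the Poisson exponential formula, the subtracted term equals

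$$\int_Q\int_{|u|\le\eta}\Big[\exp\Big(\int_Q\int_{|u'|\le\eta}\big(\cosh(uu'G(x-y))-1\big)\,\nu(\mathrm du')\,\mathrm dy\Big)-1\Big]\nu(\mathrm du)\,\mathrm dx .$$

Since $0\le G(x)\le C\log_+(1/|x|)$, we have $\int G^2\mathrm e^{\eta^2G}\le C$ for small $\eta$. The subtracted term is then at most $C\rho^2$. Hence,

$$I_0\ge\mathcal V(t_0)\int_{|u|\le\eta}\Phi\,\mathrm d\nu-C\rho^2,\qquad\mathcal V(t_0)=(1+o(1))\frac d\beta. \tag{20}$$

*One large impulse.* We have

$$I_1(u)=-\mathbb E\log\int_Q\exp\Big(u\langle W,g_x-g_U\rangle-\frac{u^2}2\|g_x-g_U\|^2\Big)\mathrm dx .$$

Given $U$, consider the subspace of the functions $\varphi(t)g_U(y,t)$. The projection of $g_x-g_U$ on it is $-q_xg_U$, where $q_x(t)=1-G_0(\mathrm e^t(x-U))$. Jensen's inequality for the orthogonal component of $W$ gives

$$I_1(u)\ge-\mathbb E\log\int_Q\exp\Big(-u\langle W,q_xg_U\rangle-\frac{u^2}2\int q_x^2\,|\mathrm d\mathcal V|\Big)\mathrm dx. \tag{21}$$

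The process $B(t)=\langle W,g_U\mathbf 1_{(t,\infty)}\rangle$ is a Brownian motion evaluated at time $\mathcal V(t)$. By the exponential maximal inequality, the variable

$$\zeta=\sup_{t\ge t_0}\big(-uB(t)-\epsilon u^2\mathcal V(t)/2\big)$$

has mean at most $1/\epsilon$. The function $q_x$ is nonnegative and increases to one, so it is an average of indicators $\mathbf 1_{(t,\infty)}$. Consequently,

$$-u\langle W,q_xg_U\rangle\le\zeta+\frac{\epsilon u^2}2\int q_x\,|\mathrm d\mathcal V| .$$

Let $t_x=\max(t_0,\log(1/|x-U|))$. Then $q_x=1$ for $t\ge t_x$, while $q_x(t)\le C\mathrm e^{2(t-t_x)}$ for $t_0<t<t_x$. For small $\beta$, it follows that

$$\int q_x^2\,|\mathrm d\mathcal V|\ge\mathcal V(t_x),\qquad\int q_x\,|\mathrm d\mathcal V|\le(1+C\beta)\mathcal V(t_x)\le2\mathcal V(t_x).$$

The exponent in (21) is therefore at most $\zeta-E_x$, where $E_x=(1-2\epsilon)u^2\mathcal V(t_x)/2\ge0$.

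Put $\theta=(1-2\epsilon)c_\beta\mathrm e^{-2\beta t_0}$, which tends to $1-2\epsilon<1$. The definition of $\Phi$, with $y=\beta(t_x-t_0)$, gives

$$d(t_x-t_0)+E_x\ge\theta\frac d\beta\Phi(u).$$

Thus

$$\mathrm e^{-E_x}\le\mathrm e^{-(1-\epsilon)E_x}\le\max\big(1,|x-U|^{-(1-\epsilon)d}\big)\exp\Big(-(1-\epsilon)\theta\frac d\beta\Phi(u)\Big).$$

The first factor has integral at most $C/\epsilon$ over $Q$. Uniformly in $u$, we obtain

$$I_1(u)\ge(1-\epsilon)\theta\,\frac d\beta\,\Phi(u)-\frac1\epsilon-\log\frac C\epsilon. \tag{22}$$

Now insert (20) and (22) in (19). The additive errors total at most $C'\rho\to0$. Also, $d\rho/\beta\to v$ and $\alpha\Lambda\to1$. By (18),

$$\liminf\frac{\mathcal I}{v\Lambda}\ge(1+2\epsilon)^{-d}(1-\epsilon)(1-2\epsilon).$$

Letting $\epsilon\to0$ proves Part 1.

### C. Part 2

Here $C'$ may depend on $\epsilon$, $\delta$, and $\beta_0$. Reveal the impulses with $|u|\le1$ and the number of the others. If there is exactly one other, reveal its sign and the dyadic interval $[B,2B)$ that contains its modulus. Its position is then uniform, and its amplitude is independent of the position, with density at most $C/B$.

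For $x,x'\in Q$, we have $G(0)-G(x-x')\ge|x-x'|^{2\beta}/C'$. Therefore,

$$\|ug_x-u'g_{x'}\|^2=(u-u')^2G(0)+2uu'\big(G(0)-G(x-x')\big)\ge\frac{(u-u')^2+B^2|x-x'|^{2\beta}}{C'} .$$

The expectation in (2) is thus at most $C'B^{-1-d/\beta}=C'B^{-D}$. By (18),

$$\mathcal I\ge(1+2\epsilon)^{-d}\mathrm e^{-\mu\delta^d}\int_{|u|>1}(D\log|u|-C')\,\nu(\mathrm du).$$

The integral is $(1+o(1))v/\alpha$ as $\alpha\to0$, and $\alpha\Lambda\to1$. Letting then $\epsilon,\delta\to0$ proves Part 2. ∎

## Appendix E: Proof of Lemma 2, Part 3

Now $D=d+1$, $\rho=v/(d+1)$, and $\gamma=O(\Lambda)$.

### A. Reduction to Fourier Coefficients

Let $T=\Lambda^3$, $Q=[0,T]^d$, and $\mathcal F=\{k\in\mathbb Z^d:2\pi|k|\le T\}$. Then $|\mathcal F|=vT^d+O(T^{d-1})$. Write $\vartheta=2\pi x/T$. Let $f_k(\vartheta)$, $k\in\mathcal F$, enumerate the constant and the functions $\cos(k\cdot\vartheta)$ and $\sin(k\cdot\vartheta)$.

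Put $q=\lceil\gamma\rceil$. Take the indicator of the cube concentric with $Q$ of side $T+q\Lambda$, and convolve it $q$ times with the uniform density on a centered cube of side $\Lambda$. The result $\chi$ equals one on $Q$ and is supported in a cube $Q^+$ of volume $(1+o(1))T^d$. Testing against $\chi f_k$ gives observations $X_k+Z_k$, where $X_k=\langle w_Q,f_k\rangle$ and $Z$ is Gaussian.

The convolutions multiply the Fourier transform by a factor of modulus at most $\min(1,C/(\Lambda|\xi|))^\gamma$, and

$$|\omega+\xi|\min\big(1,C/(\Lambda|\xi|)\big)\le|\omega|+C/\Lambda .$$

The standard deviation of $Z_k$ is therefore at most $CT^{d/2}(2\pi|k|/T+C/\Lambda)^\gamma$.

Restrict $X$ and $Z$ to any set $\mathcal F'\subset\mathcal F$ that omits $O(T^{d-1})$ indices. Subadditivity of entropy and a Riemann sum give

$$-h(Z)\ge T^d\Big(\gamma\Big(\frac vd-o(1)\Big)-C\log\Lambda\Big).$$

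For any revealed $U$, we have $I(w_Q;Y^Q)\ge h(X|U)-h(Z)$. By (6), it suffices to find $\mathcal F'$ and $U$ such that

$$h(X|U)\ge T^d\big(v/\alpha-C\log\Lambda\big). \tag{23}$$

We use Mahler's inequality: if $\Delta$ is a nonzero trigonometric polynomial whose coefficients are Gaussian integers, then the mean of $\log|\Delta|$ over the torus is nonnegative. It follows from Jensen's formula, applied to one variable at a time.

### B. The Case $\alpha>1$

Take $\mathcal F'=\mathcal F$ and $n=|\mathcal F|$. Conditionally on a positive $\alpha/2$-stable random measure $M$, the noise $w_Q$ is a Gaussian white noise with variance measure $M$ [3]. Reveal $M$, and write it as a sum of $n$ independent and identically distributed measures $M_l$. Their total masses satisfy

$$\mathbb E|M_l|^{-1}=\int_0^\infty\exp\big(-a^\alpha(2y)^{\alpha/2}T^d/n\big)\,\mathrm dy\le C,$$

because $a^\alpha\asymp1$. Hence, $\mathbb E\log|M_l|\ge-C$.

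Let $\Delta=\det(f_k(\vartheta_l))_{k,l}$, which is not identically zero. By the Cauchy–Binet formula, the conditional covariance $\Sigma$ of $X$ satisfies

$$\det\Sigma\ge\int\Delta^2\,\mathrm dM_1\cdots\mathrm dM_n .$$

The mean of $M_l/|M_l|$ is the uniform law. Jensen's inequality, followed by Mahler's inequality for $2^n\Delta$, gives $\mathbb E\log\det\Sigma\ge-Cn$. This proves (23).

### C. The Case $\alpha\le1$

*Generic rank.* We adapt the stationarity argument of Ådlandsvik, in the form given in [15, Lemma 3.2]. In the complex exponential basis, the vector $(f_k(\vartheta))_k$ and its first derivatives span the $(d+1)$-dimensional space

$$E_\vartheta=\big\{(\ell(k)\mathrm e^{\mathrm jk\cdot\vartheta})_{k\in\mathcal F}:\ \ell\text{ affine}\big\}.$$

For independent uniform points, let $F_l=E_{\vartheta_1}+\dots+E_{\vartheta_l}$. By analyticity, $e_l=\dim(F_l\cap E_0)$ is almost surely constant. It is nondecreasing in $l$ and at most $d+1$. Let $n_0$ be the first index with $e_{n_0}>0$. By translation invariance, $\dim F_l=(d+1)l$ for $l\le n_0$.

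There is an $l\in[n_0,n_0+d]$ with $e_l=e_{l+1}$. For this $l$, adding an independent point does not change $F_l\cap E_0$, and neither does then removing any one point. Exchanging all the points in turn shows that $F_l\cap E_0$ equals an independent copy of itself. It is therefore deterministic, and contains a fixed nonzero vector $(\ell(k))_k$.

By translation invariance, $F_l$ almost surely contains $(\ell(k)\mathrm e^{\mathrm jk\cdot\vartheta})_k$ for each fixed $\vartheta$. Finitely many of these vectors span all the coordinates with $\ell(k)\ne0$. A hyperplane contains $O(T^{d-1})$ points of $\mathcal F$, so

$$(d+1)(n_0+d)\ge|\mathcal F|-CT^{d-1}.$$

Set $n=\min(n_0,\lfloor\rho T^d\rfloor-1)$. Then $(d+1)n=vT^d+O(T^{d-1})$. There is a set $\mathcal F'$ of $(d+1)n$ indices for which the determinant $\Delta(\vartheta_1,\dots,\vartheta_n)$, formed from the values and first derivatives of the $f_k$, is not identically zero.

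*Entropy.* Reveal all but the $n$ largest impulses in $Q$, and let $B$ be the largest revealed modulus. In random order, the hidden impulses are independent. They have uniform positions, and their amplitudes have the density $\frac\alpha2B^\alpha|u|^{-1-\alpha}$ on $|u|>B$. This density is at most $1/|u|$, so $h(u|U)\ge\mathbb E\log|u|$.

The variable $\mu T^dB^{-\alpha}$ has the Gamma law with mean $n+1\le\rho T^d$. By Jensen's inequality,

$$\mathbb E\log|u|=\frac1\alpha+\mathbb E\log B\ge\frac1\alpha+\frac1\alpha\log\Big(1-\frac\alpha2\Big)\ge\frac1\alpha-1 .$$

The map $(u_l,\vartheta_l)_{l\le n}\mapsto(\sum_lu_lf_k(\vartheta_l))_{k\in\mathcal F'}$ has the Jacobian $\pm\Delta\prod_lu_l^d$. Its fibers are described by $O(n)$ polynomial equations of degree $O(T)$ in the amplitudes and in the cosines and sines of the coordinates. By Bézout's theorem, each fiber has at most $T^{Cn}$ regular points. The change-of-variables formula for entropy gives

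$$h(X|U)\ge(d+1)n\,\mathbb E\log|u|+\mathbb E\log|\Delta|-Cn\log T .$$

Mahler's inequality for $2^{(d+1)n}\Delta$ gives $\mathbb E\log|\Delta|\ge-Cn$. This proves (23). ∎

## Appendix F: Proof of Theorem 2

Write $\kappa=\alpha\beta$. We first show that every admissible wavelet satisfies

$$\|\Psi\|_\alpha^\alpha\ge c^{1+\kappa}(1+\beta). \tag{24}$$

Calderón's identity gives $\int|\hat\psi|^2/|\omega|=2\log2$. Since $2\gamma>1$, Jensen's inequality yields $\|\Psi\|_2\ge((\log2)/\pi)^\gamma\ge5^{-\gamma}$. It thus suffices to prove (24) for $\Theta=\Psi/\|\Psi\|_2$, which has $\|\Theta\|_2=1$ and $\|\Theta\|_{\dot H^\gamma}\le5^\gamma$.

Sobolev's inequality and interpolation give $\|\Theta\|_4\le C\|\Theta\|_{\dot H^{1/4}}\le C$. Hölder's inequality then gives $\|\Theta\|_\alpha^\alpha\ge c$. This is enough when $\alpha\ge1$ or $\gamma\le4$.

Let $\alpha<1$ and $\gamma>4$. If $\|\Theta\|_\infty\le2^{-\gamma}$, then $\|\Theta\|_\alpha^\alpha\ge2^\gamma$ and we are done. Otherwise, choose $x_0$ with $|\Theta(x_0)|>2^{-\gamma}$, and put $k=\lfloor\gamma\rfloor-1\ge\gamma/2$.

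Fourier inversion gives $\|\Theta^{(k)}\|_\infty\le C5^\gamma$. On $[x_0,x_0+\epsilon k]$, the Taylor polynomial of degree $k-1$ therefore approximates $\Theta$ within $C5^\gamma(\mathrm e\epsilon)^k$. By the Remez inequality [19], the modulus of this polynomial is at least $8^{-k}|\Theta(x_0)|\ge16^{-\gamma}$ on half of the interval. For a small absolute $\epsilon$, we obtain $\|\Theta\|_\alpha^\alpha\ge c\gamma16^{-\alpha\gamma}$. This proves (24).

Next, put $y_i=2^i(a\|\Psi\|_\alpha/\sigma)^{-1/\Lambda}$. By (13) and Theorem 1,

$$\frac{\mathrm{MAEE}(\psi)}{\mathcal R}\asymp\big(\beta_1\|\Psi\|_\alpha^\alpha\big)^{\frac1{1+\kappa}}F,\qquad F=\sum_iy_i\,m(y_i^{-1-\kappa}). \tag{25}$$

*Lower bound.* By (24), the first factor in (25) is at least $c\beta^{1/(1+\kappa)}$. By (7),

$$F\ge c\max(1,1/\kappa)\ge c\kappa^{-1/(1+\kappa)}.$$

The ratio is thus at least $c\alpha^{-1/(1+\kappa)}$. This suffices unless $\beta_1^{\alpha/2-1}$ exceeds a large absolute constant.

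In the remaining case, $\beta$ and $\kappa$ are small and $(4\kappa)^{\alpha/2-1}\ge2$. At least $1/\kappa$ indices satisfy $1/\kappa\le\log y_i\le2/\kappa$. By (9), each of them contributes at least $c\alpha\kappa^{\alpha/2-1}$ to $F$. The ratio is then at least

$$c\,\beta\alpha\kappa^{\alpha/2-2}\ge c\,\alpha^{-1}\beta^{\alpha/2-1}\ge cP .$$

*Upper bound.* By (8) and $m\le1$,

$$F\le C\max(1,\kappa^{\alpha/2-2})\le C(\alpha\beta_1)^{(\alpha/2-2)/(1+\kappa)}.$$

Choose a Meyer wavelet with a Gevrey profile, so that $|\hat\psi_{\mathrm M}^{(k)}|\le C^{k+1}k!^2$. Its spectrum lies in $|\omega|\ge2\pi/3>2$. On discs of radius one around such points, the analytic continuation of $|\omega|^{-\gamma}$ is bounded by one. Cauchy's estimates then give Gevrey bounds for $\hat\Psi$ that are uniform in $\gamma$.

It follows that $|\Psi(x)|\le C\mathrm e^{-c\sqrt{|x|}}$ and $\|\Psi\|_\alpha^\alpha\le C\alpha^{-2}$. Substitution in (25) bounds the ratio by

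$$C\big(\alpha^{-4}\beta_1^{\alpha/2-1}\big)^{1/(1+\kappa)}=C\alpha^{-3/(1+\kappa)}P\le CP^4. \qquad\blacksquare$$
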